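# Chunk Statistics and the Minimum Entropy of Semantic Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive segmentation of a text yields a semantic tree whose chunk sizes resemble those of a random $K$-ary ensemble. The entropy rate assigned to that ensemble, about 2.5 nats per token at $K=4$, has been proposed as a major part of the entropy of language. Here we determine how much entropy such a resemblance implies. Suppose an ensemble of trees on $N$ tokens reproduces exactly, for every $r$ tokens, the joint law of the chunks containing them and of the splits of those chunks. For fixed $K$ and $N/r\to\infty$, we prove that its least possible entropy is $(c+o(1))\,r\ln^2(N/r)$. The constant $c$ is explicit, with one value for $r=1$ and a single larger value for all $r\ge2$. A positive entropy rate is thus forced only when $r$ is proportional to $N$, whereas chunk-size distributions belong to $r=1$. If chunks are also assumed to split independently into at most $K$ parts, by a rule depending only on their size, the rates compatible with the model's chunk-size distributions fill an interval. For large $K$ its ends are asymptotic to $3\ln K/(4K)$ and $\pi^2/(3\ln K)$. At $K=4$ it begins below 1 nat per token and ends between 1.60 and 1.63.

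## I. Introduction

A text can be divided into coherent parts, and each part divided again, down to single tokens. If the resulting tree is determined by the text, its entropy is a lower bound on the entropy of the text. Hierarchical structure could therefore explain some of the uncertainty that Shannon measured in printed English [1].

Zhong, Sivan, Can, Katkov and Tsodyks [2] pursued this idea by segmenting texts with large language models (LLMs). At each level, the chunk sizes were close to those of the random tree ensemble of [3]. For fiction the best branching factor was $K=4$. The ensemble then has entropy rate about 2.5 nats per token, near the LLM estimate of 2.56 for the texts themselves. Sivan et al. [4] subsequently derived the entropy rate and typicality of this ensemble, and computed the rates of two variants.

The entropy in this comparison belongs to the fitted model. Transferring it to real trees requires chunk statistics to constrain entropy, and the strength of that constraint has not been determined. Would a perfect fit at every level suffice? Would it help to fit correlations between branches as well?

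In the present work we answer these questions with lower bounds and matching constructions. We first arrange tree statistics by the number $r$ of tokens they follow, and find the least entropy consistent with all statistics of order $r$ when $N/r$ is large. We then impose independent splitting and find the range of rates that survives, sharply for large $K$. Finally, we give upper limits that require no independence.

## II. The random tree ensemble and its statistics

A *split* of a chunk of $n\ge2$ tokens is an ordered list of $d\ge1$ positive part sizes with sum $n$. If $d=1$ the chunk is a leaf, and otherwise the parts are its children. Single tokens are leaves. A *tree* is the resulting family of nested intervals of $\{1,\dots,N\}$, and an *ensemble* is a probability law on trees.

Fix $K\ge2$. The model of [2,3] divides each chunk independently into $K$ possibly empty parts, uniformly among the $Z_K(n)=\binom{n+K-1}{K-1}$ possibilities. A segmentation does not show empty parts, so a given split with $d$ parts has probability

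$$q_n=\binom Kd\Big/Z_K(n). \tag{1}$$

Let $P$ be the resulting ensemble, $H^\circ(N)$ its entropy, and $h_K^\circ=\lim H^\circ(N)/N$. This is the "unpositioned zeros" variant of [4]. The larger rate $h_K$ used in [2] also counts the positions of empty parts. It is the limit in probability of $W/N$ [4], where

$$W(T)=\sum_{\text{chunks }u,\ |u|\ge2}\ln Z_K(|u|) \tag{2}$$

is the likelihood score of a tree.

The *lineage* of a token is the list of chunks containing it, together with the split of each. An ensemble **matches to order $r$** if, for every set of $r$ tokens, their lineages have the same joint law as under $P$.

Order one already fixes the expected number of chunks of every size at every level. It therefore fixes the chunk-size distributions, scaling functions and lognormal limit studied in [2]. Order two also fixes the covariances of these counts. Order $N$ fixes the ensemble.

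## III. The entropy forced by statistics of order $r$

A simple example shows that the constraint can be weak. Draw one split for each length $n$, independently from $q_n$, and reuse it for every chunk of that length. Lengths never repeat along a lineage, so this ensemble matches to order one. The tree is specified by the splits for lengths up to $\sqrt N$ and those of the longer chunks, which number $O(\sqrt N)$ on average (SI, Lemma 1). Its entropy is therefore $O(\sqrt N\ln N)$.

The true minimum is much smaller. Let $R_1,\dots,R_K$ be the spacings formed by $K-1$ independent uniform points in $[0,1]$, and put

$$\varphi(\theta)=\mathbb E\sum_iR_i^\theta=\frac{K!}{(\theta+1)\cdots(\theta+K-1)},$$

$$\lambda=-\mathbb E\ln\max_iR_i,\qquad v=\max_{\theta>1}\frac{-\ln\varphi(\theta)}{\theta}. \tag{3}$$

We have $0<v<\lambda$, because $\varphi(\theta)>\mathbb E(\max_iR_i)^\theta\ge e^{-\theta\lambda}$.

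**Theorem 1.** *Fix $K\ge2$. The entropies of the ensembles that match to order $r$ form an interval $[H_{\min}(N,r),H^\circ(N)]$. As $N/r\to\infty$,*

$$H_{\min}(N,r)=(1+o(1))\times\begin{cases}\dfrac{K-1}{2\lambda}\,\ln^2N,&r=1,\\[2ex]\dfrac{K-1}{2v}\;r\ln^2\dfrac Nr,&r\ge2,\end{cases} \tag{4}$$

*uniformly in $r$. For $r\ge2$, the same asymptotic value is attained by a matching ensemble in which $\lfloor W\rfloor$ also has exactly the same law as under $P$.*

The proof is in SI Sections S2–S4. For $K=4$ the two constants are approximately 2.20 and 2.76.

The change of constant has the following origin. One-token statistics determine the law of the path that always enters the largest child, along which log size falls at speed $\lambda$. The branches can be correlated so that no other path is appreciably longer. Two-token statistics rule this out, by forcing rare paths with the slower speed $v$ to occur. Each further token adds one more such path.

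In particular, there are ensembles of total entropy $O(\ln^2N)$ that have the model's chunk-size distributions and covariances exactly, and whose likelihood score per token converges in probability to $h_K$. These measurements cannot by themselves establish a positive entropy rate. More generally, $H_{\min}$ is nondecreasing in $r$, so Eq. (4) shows that $H_{\min}/N$ stays bounded away from zero if and only if $r/N$ does.

The same limit applies to the text. If a deterministic chunker produces a matching ensemble, the text has entropy at least $H_{\min}(N,r)$. Equality is possible for a chunker that may read the whole text. There are fewer than $7^N$ trees (Theorem 3), so each can be assigned its own $N$-token string over seven symbols.

## IV. Ensembles with independent splitting

The low-entropy ensembles above correlate distant chunks. One might instead adopt independence as an assumption and test only chunk sizes.

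A *splitting rule* assigns to each $n$ a law $q_n'$ on splits with at most $K$ parts, which is applied independently to every chunk of size $n$. Call the rule *size-matched* if, for every $N$, the expected number of chunks of each size at each level is the same as under $P$.

**Theorem 2.** *Every size-matched rule has an entropy rate, and these rates form an interval $[h_K^-,h_K^+]$. As $K\to\infty$,*

$$h_K^-=\Big(\frac34+o(1)\Big)\frac{\ln K}{K},\qquad h_K^+=\Big(\frac{\pi^2}{3}+o(1)\Big)\frac1{\ln K}. \tag{5}$$

*For $K=4$, we have $h_4^-<1$ and $1.60<h_4^+<1.63$. Moreover, $h_6^-<0.88$ while $h_2^\circ>0.93$.*

The proof is in SI Sections S5 and S6. Even under independence, exact chunk-size distributions leave the rate uncertain by a factor of order $K/\ln^2K$.

The last two inequalities bear on the comparison of genres in [2], where poetry was assigned $K=6$ and the simplest children's stories $K=2$. A rule with exactly the $K=6$ size statistics can have a lower rate than the $K=2$ model. The ordering of the fitted values of $K$ therefore does not imply an ordering of tree entropies.

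## V. Upper limits without independence

**Theorem 3.** *(a) For any random text $X$ of $N$ tokens and any chunker, possibly randomized and with unrestricted branching, the tree $T$ satisfies*

$$I(X;T)\le H(T)\le(N-1)\ln(4+2\sqrt2)<1.922\,N. \tag{6}$$

*(b) For each $N$, take an ensemble with at most four children per chunk. Suppose its expected numbers of leaves and of internal chunks of each size, summed over levels, equal those of $P$ with $K=4$. Then $\limsup H(T)/N<1.63$.*

Part (a) is an application of the classical enumeration of Schröder trees [5]. It shows that no choice of chunker or branching factor makes a segmentation carry 2.5 nats per token. Part (b) allows arbitrary dependence between splits, and its constant is within 0.03 of optimal because $h_4^\circ>1.60$.

If the entropy rate of fiction equals the LLM estimate of 2.56, at least 0.63 nats per token remain uncertain once the tree is known. Under the hypothesis of (b), at least 0.93 remain.

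## VI. Related work

The closest work is that of Sivan et al. [4]. They noted that the positions of empty chunks lack a clear interpretation and introduced Eq. (1). Their computed values of $h_K^\circ$ peak at $K=4$. They also obtained the limiting chunk densities, which we rederive in the form we need in Lemma 1, and showed linear entropy growth for a class of independent rules. Their examples show that the rate is sensitive to how small chunks are treated. Theorems 1 and 2 instead hold the observable statistics fixed at all scales and optimize over the ensembles that share them. Entropies of other specified tree models are computed in [6].

A second line of work asks how little entropy is compatible with given marginals. Gavinsky and Pudlák [7], following Babai, studied variables with limited independence. Albanna et al. [8] showed that the means and pairwise correlations of a binary system can be reproduced with logarithmic entropy. Minimum-entropy couplings are treated in [9]. The general lesson that low-order statistics permit low entropy comes from this literature, and our support reduction is the argument used by Koller and Megiddo [10]. What is specific to trees is the growth law in Eq. (4) and its two constants.

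The constant $1/v$ is Devroye's height constant for random $K$-ary search trees [11], and exponential tilting is a standard tool for branching random walks [12]. We use a second-moment form of the height argument, since that form remains valid when only pairs of lineages are prescribed.

## Discussion

Agreement with the model's chunk statistics and agreement with its entropy are different claims. Statistics of any fixed order force only $\Theta(\ln^2N)$ nats in the whole tree. An extensive entropy must come from a further assumption such as independence, and its value then depends on the joint law of sibling sizes. Measuring that joint law for short chunks, and the dependence between their splits, would be more informative than refining the size histograms.

Several limitations apply. The matching hypotheses refer to the model, which real data follow only approximately. Equations (4) and (5) are asymptotic, and we have not determined $h_4^-$ exactly. The minimizers in Theorem 1 are chosen separately for each $N$ and are not claimed to arise from a stationary source. They limit what can be inferred from chunk statistics and do not show that real semantic trees have low entropy. Finally, LLM cross-entropy only bounds the true entropy from above, so the residuals quoted in Section V are conditional on its accuracy.

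---

# Supplementary Information

Unmarked expectations refer to $P$. Implied constants may depend on $K$ and on a fixed small $\varepsilon>0$, except in Section S5, where they are absolute. We write

$$\mu=\sum_{j=2}^K\frac1j,\qquad s_n=\frac K{Z_K(n)}\le\frac2{n+1},\qquad \omega(n,j)=\frac{KZ_{K-1}(n-j)}{Z_K(n)}.$$

Under $q_n$, the leaf probability is $s_n$ and the mean number of parts of size $j$ is $\omega(n,j)$. Let $\eta_n$ be the entropy of $q_n$.

## S1. Counting chunks

Let $A_n(N)$ be the expected number of chunks of size $n\ge2$, including the root.

**Lemma 1** (cf. [4]). *We have $A_n(N)\le\mathbf 1_{n=N}+O(N/n^2)$ and $A_n(N)/N\to a_n$, where*

$$\mu a_j=\frac1{j(j-1)}-\sum_{n\ge j}\frac{s_nA_j(n)}{n(n-1)}. \tag{S.1}$$

*Consequently, with the lower bound asserted for $K\ge3$,*

$$1-\frac2{K-2}\le\mu\,n(n-1)\,a_n\le1-s_n. \tag{S.2}$$

*Proof.* Divide $[0,1]$ recursively forever, using independent copies of $(R_i)$, and drop $N$ independent uniform points into it. An interval holding $n$ points distributes them as a uniform weak composition. Stopping whenever all its points enter one child gives $P$.

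Let $B_n(N)$ be the expected number of intervals holding $n$ points, without stopping. Along the intervals containing a uniform point, minus the log length is a random walk. Its step density is $K(K-1)e^{-2t}(1-e^{-t})^{K-2}$, with mean $\mu$. For a directly Riemann integrable step density such as this one, the renewal density $g$ is bounded and tends to $1/\mu$ [13]. Undoing the length bias gives

$$B_n(N)=\mathbf 1_{n=N}+\int_0^1\binom Nn x^{n-2}(1-x)^{N-n}g(-\ln x)\,dx.$$

With $g$ replaced by 1, the integral equals $N/(n(n-1))$. For fixed $n$ its mass concentrates at $x=0$ as $N\to\infty$. Since $A_n\le B_n$, this proves the stated bound. It also shows $B_n(N)/N\to1/(\mu n(n-1))$.

Each failure to split starts a fresh copy of the stopped tree. Classifying intervals by the last failure above them gives

$$B_j(N)=A_j(N)+\sum_{n\ge j}s_nB_n(N)A_j(n).$$

As $A_j(n)\le n/j$, we have $s_nA_j(n)\le1$, and dominated convergence yields (S.1). Keeping only the term $n=j$ gives the upper bound in (S.2). For the lower bound, use $A_j(n)\le n/j$ and the telescoping sum $\sum_{n\ge2}s_n=2/(K-2)$. ∎

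For $2\le m<N$, Lemma 1 gives

$$\mathbb E\,\#\{u:|u|>m\}=O(N/m),\qquad \mathbb E\sum_{|u|>m}\ln|u|=O\Big(\frac Nm\ln m\Big). \tag{S.3}$$

## S2. Reduction to the costliest lineages

Define the *cost* of a chunk of size $n\ge2$ as $-\ln q_n$ of its split. Single tokens cost zero. Costs are nonnegative, and by Eq. (1),

$$\text{cost}=(K-1)\ln n+O(1) \tag{S.4}$$

uniformly over splits with at most $K$ parts. A matching ensemble uses no other splits.

For a token set $S$, let $\sigma_S(T)$ be the total cost of the chunks meeting $S$. The $P$-probability that the lineages of $S$ are as in $T$ is exactly $e^{-\sigma_S(T)}$. Put $\sigma^*=\max_{|S|=r}\sigma_S$.

**Lemma 2.** *If $P'$ matches to order $r$, then*

$$\mathbb E_{P'}\sigma^*\le H(P')\le H^\circ(N).$$

*There is also a matching ensemble $P''$, with the same law of $\lfloor W\rfloor$ as $P'$, such that*

$$H(P'')\le\mathbb E_{P'}\sigma^*+\ln\binom Nr+O(\ln N).$$

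*Proof.* Matching gives $P'(T)\le e^{-\sigma_S(T)}$ for every $S$ of size $r$, which proves the first inequality.

Next, $-\ln P(T)$ is the total cost of $T$. Charging each chunk to its first token writes this as a sum of functions of single lineages. Gibbs' inequality then gives $H(P')\le\mathbb E_{P'}[-\ln P(T)]=H^\circ(N)$.

To construct $P''$, classify trees by the label $(\lceil\sigma^*\rceil,\lfloor W\rfloor)$. Both coordinates are $O(N\ln N)$, so the label has entropy $O(\ln N)$. Consider a class with $\lceil\sigma^*\rceil=k$. Within it, the lineages of any $r$-set take at most $e^k$ joint values, since each value has $P$-probability at least $e^{-k}$.

Represent each tree in the class by the indicators of these values, over all $r$-sets. These vectors lie in an affine space of dimension at most $\binom Nre^k-1$. By Carathéodory's theorem, their conditional mean under $P'$ is a convex combination of at most $\binom Nre^k$ of them. Replace the conditional law in each class by that combination. This preserves the lineage laws and the law of the label, and the chain rule gives the entropy bound. ∎

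Matching ensembles form a compact convex set containing $P$. Their entropies therefore fill an interval with upper end $H^\circ(N)$.

Put $M=N/r$. Both $\ln\binom Nr\le r\ln(eM)$ and $\ln N$ are $o(r\ln^2M)$ as $M\to\infty$, uniformly in $r$. To prove Theorem 1, it remains to minimize $\mathbb E_{P'}\sigma^*$ to leading order.

## S3. One lineage

Let $Q_n$ be the quantile function of the largest part divided by $n$ under $q_n$. Let $Q$ be that of $\max_iR_i$. The proportions in a uniform weak composition converge in law to $(R_i)$. All these quantile functions are monotone with values in $[1/K,1]$, and $Q$ is continuous with endpoint values $1/K$ and $1$. Hence $Q_n\to Q$ uniformly. Let $U_1,U_2,\dots$ be independent uniform variables on $(0,1)$.

### Lower bound

The *heavy lineage* follows the leftmost largest child until it reaches a leaf. A token's lineage tells us whether it is the first token of that leaf. Thus the heavy lineage has the same law in every matching ensemble, and we may estimate its cost under $P$.

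Generate its $k$th size ratio as $Q_n(U_k)$, where $n$ is the current size. For large $N$ and $n\ge N^\varepsilon$, this ratio is at least $Q(U_k)-\varepsilon$. Set

$$\lambda_\varepsilon=-\mathbb E\ln(Q(U_1)-\varepsilon),\qquad L=\lfloor(1-2\varepsilon)\ln N/\lambda_\varepsilon\rfloor.$$

The chance of meeting a leaf of size at least $N^\varepsilon$ within $L$ steps is $O(LN^{-\varepsilon})$. By the strong law of large numbers, with probability $1-o(1)$ the log size after $k$ steps is therefore at least $(1-\varepsilon)\ln N-\lambda_\varepsilon k$ for all $k\le L$.

By (S.4), the cost is then at least $(K-1)\lambda_\varepsilon L^2/2-O(L)$. Letting $N\to\infty$ and then $\varepsilon\to0$ gives the lower bound in Eq. (4).

### Construction

Give all chunks at level $k$ the same variable $U_k$. A chunk of size $n$ takes largest part $nQ_n(U_k)$. It then draws its split from $q_n$ conditioned on that value, using fresh randomness. A lineage meets each level at most once, so its successive splits have the correct conditional laws. This ensemble $P'$ matches to order one.

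Put $\xi_k=-\ln\min\{1,Q(U_k)+\varepsilon\}$ and $\Xi_k=\xi_1+\dots+\xi_k$. For large $N$, every chunk $k$ steps below the root that has size at least $\ln N$ has size at most $Ne^{-\Xi_k}$. Sizes strictly decrease along a lineage, so its chunks smaller than $\ln N$ cost $O(\ln N\ln\ln N)$ in total. Hence

$$\sigma^*\le(K-1)\sum_{k\ge0}(\ln N-\Xi_k)_++O\big(\#\{k:\Xi_k\le\ln N\}\big)+O(\ln N\ln\ln N).$$

The elementary renewal theorem gives $\mathbb E\,\#\{k:\Xi_k\le t\}\sim t/\mathbb E\xi_1$. Integrating over $0\le t\le\ln N$ shows that the sum has mean $(1+o(1))\ln^2N/(2\mathbb E\xi_1)$. Since $\mathbb E\xi_1\to\lambda$ as $\varepsilon\to0$, Lemma 2 completes the case $r=1$.

## S4. Two or more lineages

The function $-\ln\varphi(\theta)/\theta$ vanishes at 1 and at infinity and is positive in between. Fix a maximizer $\theta>1$. Then

$$\varphi(\theta)=e^{-\theta v},\qquad \varphi'(\theta)/\varphi(\theta)=-v.$$

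Let $\varphi_n=\sum_{j<n}\omega(n,j)(j/n)^\theta$. Define the *tilted chain*, which moves from $n\ge2$ to $1\le j<n$ with probability $\omega(n,j)(j/n)^\theta/\varphi_n$.

The functions $x^\theta\ln^ix$, for $i=0,1,2$, extend continuously to $[0,1]$, and $s_n\to0$. Therefore $\varphi_n\to e^{-\theta v}$. For the same reason, the log increment of the tilted chain from $n$ has bounded variance and mean tending to $-v$.

### Upper bound

We bound $\mathbb E\sigma^*$ under $P$ itself. By (S.3), the chunks larger than $M$ have expected total cost $O(r\ln M)$. On any $r$ lineages, the chunks smaller than $\ln M$ cost $O(r\ln M\ln\ln M)$.

For the other chunks, measure depth from the maximal chunks $x$ of size at most $M$. These are disjoint, so $\sum_x|x|^\theta\le rM^\theta$. For large $M$ we have $\varphi_n\le e^{-\theta(v-\varepsilon)}$ whenever $n\ge\ln M$. Induction on $k$ gives

$$\mathbb E\sum_{\text{depth }k,\ |u|\ge\ln M}|u|^\theta\le rM^\theta e^{-\theta(v-\varepsilon)k}.$$

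Call a chunk in this sum *exceptional* if $|u|>Me^{-(v-2\varepsilon)k}$. The expected number of exceptional chunks is at most $r\sum_ke^{-\theta\varepsilon k}=O(r)$, and each costs $O(\ln M)$. On any one lineage, the remaining chunks cost at most

$$(K-1)\sum_{k\ge0}\big(\ln M-(v-2\varepsilon)k\big)_++O(\ln M).$$

Letting $\varepsilon\to0$ after $M\to\infty$ gives $\mathbb E\sigma^*\le(1+o(1))\frac{K-1}{2v}r\ln^2M$. Lemma 2 with $P'=P$ proves the upper bound, including the assertion about $W$.

### Lower bound

Choose $r$ disjoint blocks of $\lfloor M\rfloor$ consecutive tokens. We show that, in every ensemble matching to order two, almost all blocks contain a costly path on average. Steps 1–3 are carried out under $P$.

*Step 1: starting chunks.* The *frontier* consists of the maximal chunks of size at most $M^{1-\varepsilon}$. A frontier chunk is *usable* if it lies within one block and has size at least $M^{1-2\varepsilon}$. A token of a block can miss the usable chunks in three ways.

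- It lies in a leaf larger than $M^{1-\varepsilon}$. Since $ns_n\le2$, (S.3) bounds the expected number of such tokens by $O(NM^{\varepsilon-1})$.
- Its frontier chunk is too small. Each chunk above the frontier has at most $K$ children, so (S.3) bounds the expected number by $O(NM^{-\varepsilon})$.
- Its frontier chunk crosses the end of a block. This affects at most $2rM^{1-\varepsilon}$ tokens.

Let $F_J$ be the fraction of block $J$ covered by usable chunks. It follows that

$$\frac1r\sum_J\mathbb E(1-F_J)=o(1). \tag{S.5}$$

Given the splits above the frontier, the subtrees of the frontier chunks are independent and follow the model. We condition on those splits in Steps 2 and 3.

*Step 2: slow paths.* Put $L=\lfloor(1-4\varepsilon)\ln M/v\rfloor$. A descending path $x=u_0,u_1,\dots,u_L$ from a usable chunk is *slow* if

$$\Big|\ln\frac{|u_k|}{|x|}+vk\Big|\le\frac{\varepsilon}{4\theta}\ln M\qquad(0\le k\le L). \tag{S.6}$$

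On a slow path, $\ln|u_k|\ge\varepsilon\ln M+v(L-k)$. By (S.4), its cost is at least

$$\frac{K-1}{2v}(1-4\varepsilon)^2\ln^2M-O(\ln M). \tag{S.7}$$

Define

$$w(u_k)=\prod_{i<k}\frac{(|u_{i+1}|/|u_i|)^\theta}{\varphi_{|u_i|}},\qquad Y_x=\sum_{\text{slow paths from }x}w(u_L).$$

Then $\mathbb EY_x$ is the probability that the tilted chain started at $|x|$ obeys (S.6). Stop this chain at its first violation. Until then its size is at least $M^\varepsilon$, so its accumulated drift differs from $-vk$ by $o(\ln M)$. Its martingale part has variance $O(\ln M)$. Doob's maximal inequality gives $\mathbb EY_x=1-o(1)$, uniformly in $x$.

*Step 3: second moment.* If (S.6) holds up to step $k$, then $\varphi_{|u_i|}=e^{-\theta v+o(1)}$ for $i\le k$. For large $M$, therefore,

$$w(u_k)\le M^{\varepsilon/4+o(1)}\le M^{\varepsilon/2}.$$

Expand $Y_x^2$ and group pairs of paths by their last common chunk $u$, at depth $k$. If $k<L$, the two paths enter different children of $u$. The one-step weight factors of the children sum to at most $1/\varphi_{|u|}=O(1)$, since $\theta>1$. Given the split of $u$, the continuations from different children are independent, and those from each child have expected total relative weight at most 1.

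The group at $u$ thus contributes $O(w(u)^2)$ in conditional expectation. This also holds for $k=L$. The expected sum of $w(u)$ over each depth is at most 1, so

$$\mathbb EY_x^2=O(M^{\varepsilon/2}\ln M).$$

Now put $Y_J=|J|^{-1}\sum_x|x|Y_x$, summing over the usable chunks in $J$. Its conditional mean is $(1-o(1))F_J$. Its conditional variance is at most

$$\frac{M^{1-\varepsilon}}{|J|}\,O(M^{\varepsilon/2}\ln M)=o(1).$$

Removing the conditioning and using (S.5), we obtain

$$\sum_J\mathbb E(Y_J-1)^2=o(r). \tag{S.8}$$

*Step 4: transfer.* Charge each term of $Y_J$ to the first token of $u_L$. That token's lineage determines the frontier chunk, whether it is usable, the path and its weight. Hence $Y_J$ is a sum of functions of single lineages, and $(Y_J-1)^2$ is a sum of functions of at most two lineages.

Equation (S.8) therefore holds under every $P'$ that matches to order $r\ge2$. A block without a slow path has $Y_J=0$, so the expected number of such blocks under $P'$ is $o(r)$.

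Form $S$ by taking one token from each block, choosing it in the last chunk of a slow path whenever there is one. Paths in different blocks share no chunk, so (S.7) gives

$$\mathbb E_{P'}\sigma^*\ge(1-o(1))\frac{K-1}{2v}(1-4\varepsilon)^2\,r\ln^2M.$$

All relative errors depend only on $M$, $K$ and $\varepsilon$. Lemma 2 and $\varepsilon\to0$ complete the proof of Theorem 1. ∎

## S5. Independent splitting

A rule is size-matched exactly when $q_n'$ has mean part counts $\omega(n,j)$ for all $1\le j\le n$. For necessity, the children of a root of size $n$ give the counts with $j<n$, and conservation of tokens gives $j=n$. Sufficiency follows by induction on the level.

By the chain rule, the entropy of a size-matched ensemble is $\sum_nA_n(N)H(q_n')$. Since $H(q_n')\le\ln Z_K(n)$, Lemma 1 gives the rate $\sum_na_nH(q_n')$.

For each $n$ the admissible laws form a compact convex set. Let $\eta_n^-$ and $\eta_n^+$ be their least and greatest entropies. Then $h_K^\pm=\sum_na_n\eta_n^\pm$, and interpolating between the extremal laws gives every intermediate rate. By (S.2), as $K\to\infty$,

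$$h_K^\pm=\frac{1+o(1)}{\ln K}\sum_{n\ge2}\frac{\eta_n^\pm}{n(n-1)}. \tag{S.9}$$

Below, $\psi(p)=-p\ln p-(1-p)\ln(1-p)$.

### Lower bound on the minimum

Write $x=n/K$ and $\omega_j=\omega(n,j)$. Cancelling factorials gives

$$\omega_j=\frac{nK(K-1)}{(n+K-1)(n+K-2)}\prod_{i=1}^{j-1}\frac{n-i}{n+K-2-i}\le nx^{j-1}. \tag{S.10}$$

In particular, $\omega_2=(1+o(1))\,n(n-1)/K$ uniformly for $n\le\sqrt K$.

Let $2\le n\le\sqrt K/2$, and let $p$ be the probability that some part exceeds one token. A split has at most $n/2$ parts of size two, so

$$2\omega_2/n\le p\le\sum_{j\ge2}\omega_j\le1/2.$$

Thus

$$\eta_n^-\ge\psi(2\omega_2/n)\ge(1-o(1))\frac{2(n-1)}K\ln\frac Kn.$$

The sum in (S.9) is therefore at least

$$\frac{2-o(1)}K\sum_{2\le n\le\sqrt K/2}\frac{\ln(K/n)}n=\Big(\frac34-o(1)\Big)\frac{\ln^2K}K. \tag{S.11}$$

### Construction

The vectors of part counts lie in an affine space of dimension $n-1$. By Carathéodory's theorem, some admissible law uses at most $n$ splits, so

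$$\eta_n^-\le\ln n. \tag{S.12}$$

Sizes $n>K/10$ therefore contribute $O(\ln K/K)$ to the sum in (S.9).

For $n\le K/10$, the limit of $K$ parts is automatic. For $2\le j\le n$, put

$$b_j=\lfloor\omega_j\rfloor,\qquad \rho_j=\omega_j-b_j,\qquad k_j=\lfloor n/j\rfloor\ge n/(2j).$$

By (S.10), $\sum_{j\ge2}j\omega_j\le n/4$. The *base split* has $b_j$ parts of size $j$ for every $j\ge2$. The *$j$th correction* has $k_j$ parts of size $j$. In each of these splits, the remaining tokens are single and the parts are sorted by size.

Use the base split with probability $1-\tau$ and the $j$th correction with probability $p_j$, where

$$\tau=\frac{\sum_j\rho_j/k_j}{1-\sum_jb_j/k_j},\qquad p_j=\frac{\rho_j+\tau b_j}{k_j}.$$

Then $\sum_jp_j=\tau$ and $(1-\tau)b_j+p_jk_j=\omega_j$. Conservation of tokens gives the correct mean number of single tokens. The denominator of $\tau$ is at least $1/2$, so

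$$\tau\le\frac4n\sum_{j\ge2}j\min\{1,nx^{j-1}\}.$$

In each of the following three ranges $\tau=o(1)$, so the construction is a probability law for large $K$. Its entropy is at most $\sum_jp_j\ln(e/p_j)\le\tau\ln(en/\tau)$.

- For $n<\sqrt K$, every $b_j$ vanishes. We have $p_2\le(2+o(1))x$ and $p_j\le2jx^{j-1}$, so the entropy is at most $(2+o(1))x\ln(1/x)$. These sizes contribute at most $(\frac34+o(1))\ln^2K/K$.
- For $\sqrt K\le n\le K^{2/3}$, we have $nx^2\le1$, so $\tau=O(1/n)$. The entropy is $O(\ln n/n)$ and the contribution is $O(\ln K/K)$.
- For $K^{2/3}<n\le K/10$, we have $\tau=O(\ln^2n/n)$. The entropy is $O(\ln^3n/n)$ and the contribution is $O(K^{-4/3}\ln^3K)$.

Together with (S.9) and (S.11), this proves the asymptotic formula for $h_K^-$.

### The maximum

A split is a choice of cuts among $n-1$ gaps. Every admissible law has $Kn/(n+K-1)$ parts on average, so the mean fraction of uncut gaps is $n/(n+K-1)$. Subadditivity and concavity of entropy give $\eta_n^+\le(n-1)\psi\big(n/(n+K-1)\big)$. Since $\psi(y/(1+y))/y$ is decreasing,

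$$\sum_{n\ge2}\frac{\eta_n^+}{n(n-1)}\le\int_0^\infty\psi\Big(\frac y{1+y}\Big)\frac{dy}y=\int_0^1\frac{\psi(p)\,dp}{p(1-p)}=\frac{\pi^2}3.$$

For the reverse bound we evaluate $G_K=\sum_{n\ge2}\eta_n/(n(n-1))$. Let $\nu$ take the value $n\ge2$ with probability $1/(n(n-1))$, and let $d$ be the number of parts of a split drawn from $q_\nu$. Then $G_K=\mathbb E\ln Z_K(\nu)-\mathbb E\ln\binom Kd$.

There are $\binom{n-1}{i-1}$ splits with $i$ parts, and $1/(nZ_K(n))=\int_0^1y^{n-1}(1-y)^{K-1}dy$. Summing over $n$ gives, for $2\le i\le K$,

$$\Pr(d=i)=\frac{\binom Ki}{i-1}\int_0^1y^{i-1}(1-y)^{K-i}dy=\frac1{i(i-1)}.$$

Thus $\Pr(\nu>m)=1/m$, and $\Pr(d>m)=1/m-1/K$ for $1\le m\le K$. Summation by parts yields

$$G_K=\sum_{m=1}^{K-1}\frac1m\ln\frac{K+m}{K-m}+\sum_{m\ge K}\frac1m\ln\frac{m+K}{m+1}-\frac{\ln K}K. \tag{S.13}$$

Regard the sums as integrals of step functions of $y=m/K$. Fatou's lemma gives

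$$\liminf_{K\to\infty} G_K\ge\int_0^1\ln\frac{1+y}{1-y}\,\frac{dy}y+\int_1^\infty\ln\Big(1+\frac1y\Big)\frac{dy}y=\frac{\pi^2}4+\frac{\pi^2}{12}.$$

Since $\eta_n^+\ge\eta_n$, Eq. (5) follows.

## S6. Upper limits and explicit values

### Counting trees

Let $t_n$ count the trees on $n$ tokens with unrestricted branching. Their generating function is the increasing limit of the iteration

$$y\mapsto\frac z{1-z}+\frac{y^2}{1-y},$$

started at zero. The first term describes a leaf and the second a root with at least two children. At $z=1/(4+2\sqrt2)$, the value $y=2z$ is a fixed point, so $\sum_nt_nz^n\le2z$. Since $t_1=1$, we get $t_n\le z^{-(n-1)}$ for all $n$. This proves Theorem 3(a).

### The rate $h_4^\circ$

Multiplying (S.1) by $\eta_j$ and summing gives

$$\mu h_K^\circ=G_K-\sum_{n\ge2}\frac{s_nH^\circ(n)}{n(n-1)}. \tag{S.14}$$

Take $K=4$, so that $\mu=13/12$. In (S.13), replace $\ln\frac{m+4}{m+1}$ by its trapezoidal approximation

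$$\frac1{2(m+1)}+\frac1{m+2}+\frac1{m+3}+\frac1{2(m+4)}.$$

This overestimates it by at most $1/(12(m+1)^2)$, for a total error of at most $1/384$. The resulting series telescopes to $0.65049\ldots$, and the remaining terms of (S.13) total $1.36219\ldots$. Hence $2.0100<G_4<2.0127$.

The recursion $H^\circ(n)=\eta_n+\sum_{j=2}^{n-1}\omega(n,j)H^\circ(j)$ gives, to four decimals:

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
|---|---|---|---|---|---|---|---|---|---|
| $H^\circ(n)$ | 0.6730 | 1.7700 | 3.0685 | 4.4611 | 5.9023 | 7.3720 | 8.8604 | 10.3623 | 11.8746 |

These terms contribute between 0.2622 and 0.2624 to the sum in (S.14). By Theorem 3(a), the remaining terms are at most

$$1.922\sum_{n\ge11}\frac{s_n}n=\frac{1.922\cdot8}{11\cdot12\cdot13}<0.0090.$$

Therefore $1.604<h_4^\circ<1.616$.

### Arbitrary dependence at $K=4$

Define a reference rule $\tilde q_n$ with leaf probability $s_n$. Conditional on splitting, it gives splits with $d=2,3,4$ parts the relative weights $6,\sqrt6,1$, in place of the weights $6,4,1$ of Eq. (1). Let $\tilde P$ be its ensemble.

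The new log weights are affine in $d$, and the sum of $d$ over internal chunks is the number of chunks minus one. Hence $-\ln\tilde P(T)$ is an affine function of the numbers of leaves and internal chunks of each size. Every $P'$ satisfying the hypothesis of Theorem 3(b) therefore obeys

$$H(P')\le\mathbb E_{P'}[-\ln\tilde P]=\mathbb E[-\ln\tilde P]=H^\circ(N)+\sum_nA_n(N)D_{\rm KL}(q_n\|\tilde q_n).$$

The divergence vanishes at $n=2$. For larger $n$, condition on splitting. The variable $\ell=\ln(q_n/\tilde q_n)$ then lies in an interval of length $\Delta=\ln(4/\sqrt6)$. Hoeffding's lemma gives

$$0=\ln\mathbb Ee^{-\ell}\le-\mathbb E\ell+\Delta^2/8,$$

so each divergence is at most $\Delta^2/8$. By (S.2), $\sum_{n\ge3}a_n\le1/(2\mu)$. Consequently

$$\limsup_{N\to\infty}\frac{H(P')}N\le h_4^\circ+\frac{\Delta^2}{16\mu}<1.616+0.014=1.63.$$

This proves Theorem 3(b). Size-matched rules satisfy its hypothesis, so $1.60<h_4^\circ\le h_4^+<1.63$.

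### The remaining values in Theorem 2

Summation by parts and the trapezoidal bound give

$$\sum_{n\ge2}\frac{\ln n}{n(n-1)}=\sum_{m\ge1}\frac{\ln(1+1/m)}m\le\ln2+\frac12\sum_{m\ge2}\Big(\frac1{m^2}+\frac1{m(m+1)}\Big)<1.266.$$

By (S.2) and (S.12), $h_6^-<1.266/1.45<0.88$. For $K=4$, retaining the factors $1-s_n$ at $n=2,3,4$ gives

$$h_4^-<\frac{12}{13}\Big(1.266-\frac{\ln2}5-\frac{\ln3}{30}-\frac{\ln4}{105}\Big)<1.$$

For $K=2$, we have $a_n=2/((n+2)(n+3))$ [4] and $\eta_n=\ln(n+1)-2\ln2/(n+1)$. Summing by parts and using $\ln(1+1/n)\ge1/(n+1)$, we find

$$h_2^\circ=\frac{\ln3}2+\sum_{n\ge3}\frac{2\ln(1+1/n)}{n+2}-\frac{\ln2}6\ge\frac{\ln3}2+\frac12-\frac{\ln2}6>0.93.$$

This completes the proof of Theorem 2. ∎
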